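\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\operatorname{Id}}

\allowdisplaybreaks

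\begin{document}

\title{\bfseries Centering and spurious dynamics in proximal algorithms for multiobjective DC-type optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what happens to the proximal subgradient algorithm of Tuyen, Dao, and Nghi when its local models are not exactly centered at the current iterate, as in the earlier method of Ji, Goh, and de~Souza. We first show that, in dimension at least two, the uncentered method has only stationary cluster points for every choice of the convex parts if and only if the subtracted functions differ by constants. We then determine which dynamics can occur away from the stationary points. A bi-Lipschitz bijection of a compact set is reproduced by the method with $m$ objectives if and only if some continuous map into $\R^{m-1}$ is nonconstant on each of its orbits. In sufficiently high dimension, this can be achieved for prescribed smooth objectives, near any point where their gradients are linearly independent, by choosing only the difference-of-convex (DC) decomposition. Diffeomorphisms are reproduced on exponentially attracting manifolds. In particular, two objectives suffice to obtain every diffeomorphism of a compact manifold as a second iterate, while the antipodal map of the $d$-sphere requires exactly $d+2$ objectives.
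\end{abstract}

\noindent{\bfseries Keywords:}
Borsuk--Ulam theorem,
DC programming,
multiobjective optimization,
proximal subgradient algorithm,
spurious attractors.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):}
90C26, 90C29, 37N40, 65K05.

\section{Introduction}

Many algorithms for multiobjective optimization avoid choosing weights by minimizing, at each iteration, the largest of several local models. The steepest descent method \cite{FS} and the proximal gradient method \cite{TFY} are of this type. Their models are \emph{centered}, meaning that they all vanish at the current iterate, so that a step which lowers the largest model lowers every objective.

For difference-of-convex (DC) objectives $F_i=f_i-h_i$, both centered and uncentered models are in use. Ji, Goh, and de~Souza \cite{JGS} work with the uncentered models $f_i(y)-\langle u_i^k,y-x^k\rangle$, where $u_i^k\in\partial h_i(x^k)$, and assert global convergence to critical points. Bento et al.\ \cite{Bento} impose the descent of all objectives as a constraint. Tuyen, Dao, and Nghi \cite{TDN} subtract the constants $f_i(x^k)$ from the models and prove, for a larger class of DC-type problems, that cluster points are stationary. They observe that these constants change the subproblem \cite[Remark~4.1]{TDN}. In their experiments, however, the centered and uncentered methods return solutions of the same quality after nearly the same number of iterations.

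In this paper, we ask whether centering matters, and what the iterates can do without it. We consider the family of algorithms in which $\theta f_i(x^k)$ is subtracted from the $i$th model. The value $\theta=1$ gives the algorithm of \cite{TDN}, and $\theta=0$ gives the subproblem of \cite{JGS}, which we take in the form recorded in \cite{TDN}.

Our contributions are as follows. First, for $0\leq\theta<1$, we characterize the subtracted functions for which centering can be omitted: they must differ by constants (Theorem~\ref{t:dichotomy}). The experiments in \cite{TDN} have $h_1=h_2$ and thus fall into this case. In general, the method can cycle through nonstationary points or drive all objectives to $+\infty$, even when the objectives are linear, and small stepsizes do not always help. Second, for every $\theta\neq1$, we characterize the bi-Lipschitz dynamical systems that the method can reproduce on a set without stationary points (Theorem~\ref{t:main}). The only obstruction is of Borsuk--Ulam type and depends on the number of objectives. Third, we show that the objectives themselves can be prescribed, so that the DC decomposition alone produces the dynamics, and that smooth systems can be made attracting (Theorem~\ref{t:realization}).

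The closest results that we know of concern other classes of systems. Smale \cite{Smale} embeds arbitrary dynamics in competing species models, Boldrin and Montrucchio \cite{BM} in optimal policies of concave programs, and Andrade, Frongillo, and Piliouras \cite{AFP}, approximately, in learning dynamics for matrix games. Tao \cite{Tao} gives an exact criterion for embedding a flow in a potential well. We are not aware of such a result for multiobjective DC algorithms. Our construction uses two familiar ideas: a scalar DC step is a Bregman proximal step \cite{FFS}, and switching between convergent systems can destroy convergence \cite{Liberzon}.

The paper is structured as follows. Section~\ref{s:prelim} fixes the setting and recalls two known results. Section~\ref{s:descent} presents the algorithm, its descent properties, and explicit examples. Section~\ref{s:dynamics} describes the spurious dynamics, and Section~\ref{s:conclusion} contains concluding remarks.

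\section{Preliminaries}
\label{s:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. As in \cite{TDN}, we consider the problem
\begin{align}\label{eq:prob}
\min_{x\in S}\ (F_1(x),\dots,F_m(x))^\top,\qquad F_i:=f_i+g_i-h_i,\quad i\in I:=\{1,\dots,m\}. \tag{MP}
\end{align}
Here $S\subseteq\R^n$ is nonempty, closed, and convex, and $f_i,g_i,h_i\colon\R^n\to\R$. The function $f_i$ is locally Lipschitz, $g_i$ has an $\ell$-Lipschitz gradient, and $h_i$ is $\beta$-weakly convex, that is, $h_i+\frac\beta2\|\cdot\|^2$ is convex. We denote by $\partial$ the limiting subdifferential and by $N_S$ the normal cone to $S$.

\begin{definition}[See {\cite[Definition~3.3]{TDN}}]
A point $x\in S$ is \emph{stationary} for \eqref{eq:prob} if there are $\lambda_i\geq0$ with $\sum_{i\in I}\lambda_i=1$ such that
\begin{align*}
0\in\sum_{i\in I}\lambda_i\big(\partial f_i(x)+\nabla g_i(x)-\partial h_i(x)\big)+N_S(x).
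\end{align*}
\end{definition}

A function is of class $C^{1,1}$ if it has a Lipschitz gradient on $\R^n$. The \emph{Bregman distance} of a differentiable function $\omega$ is
\begin{align*}
D_\omega(y,x):=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle .
\end{align*}
For a compact set $K$, we denote by $\Lip(K)$ the space of real Lipschitz functions on $K$, normed by the sum of the supremum norm and the Lipschitz constant.

\begin{lemma}[See {\cite[Theorem~2.4]{ALM}}]
\label{l:extension}
Let $\varnothing\neq X\subseteq\R^n$, $\varphi\colon X\to\R$, and $V\colon X\to\R^n$. Suppose that, for some $L>0$,
\begin{align*}
\forall x,y\in X,\quad \varphi(y)-\varphi(x)-\langle V(x),y-x\rangle\geq\frac1{2L}\|V(y)-V(x)\|^2 .
\end{align*}
Then there is a convex $C^{1,1}$ function $\Omega$ with $\Omega=\varphi$ and $\nabla\Omega=V$ on $X$.
\end{lemma}

\begin{remark}\label{r:extension}
If $V$ is Lipschitz and the left-hand side above is at least $\mu\|y-x\|^2$ with $\mu>0$, then $\Omega$ can be chosen $\mu$-strongly convex. Indeed, Lemma~\ref{l:extension} applies to $\varphi-\frac\mu2\|\cdot\|^2$ and $V-\mu\Id$.
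\end{remark}

\begin{lemma}[See \cite{Dold}]
\label{l:Dold}
If a nontrivial finite group acts freely by homeomorphisms on the spheres $\mathbb S^d$ and $\mathbb S^q$, and there is a continuous equivariant map from $\mathbb S^d$ to $\mathbb S^q$, then $d\leq q$.
\end{lemma}

\section{The algorithm and its descent properties}
\label{s:descent}

In this section, we examine what remains of the descent property when the models are not centered. Given $\theta\in\R$, $\gamma>0$, $x\in S$, and $u_i\in\partial h_i(x)$, define
\begin{align*}
M_i(y,x):=f_i(y)-\theta f_i(x)+\langle\nabla g_i(x)-u_i,y-x\rangle+\frac1{2\gamma}\|y-x\|^2,\quad i\in I.
\end{align*}

\begin{algorithm}\label{algo}
Fix $\theta\in\R$.
\begin{enumerate}[label=$\triangleright$ \textbf{Step \arabic*.},leftmargin=*]
\item Choose $x^0\in S$ and put $k=0$.
\item Choose $\gamma_k>0$ with $\gamma_k(\ell+\beta)<1$ and subgradients $u_i\in\partial h_i(x^k)$, $i\in I$. With $\gamma=\gamma_k$, compute
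\begin{align*}
x^{k+1}\in\argmin_{y\in S}\ \max_{i\in I}M_i(y,x^k).
\end{align*}
\item Increase $k$ by one and return to Step~2.
\end{enumerate}
\end{algorithm}

Except in Example~\ref{ex:steps}, the stepsize is a constant $\gamma$. We call $y$ a \emph{successor} of $x$ if Step~2 can produce $y$ from $x$. When the $f_i$ are convex and the $h_i$ are differentiable at $x$, the subproblem is strongly convex and the successor is unique. We shall repeatedly use the following observation:
\begin{equation}\label{eq:test}
\text{if $y\in S$ minimizes $M_i(\cdot,x)$ and $M_i(y,x)=\max_{j\in I}M_j(y,x)$, then $y$ is a successor of $x$.}
\end{equation}

\begin{lemma}\label{l:descent}
Let $y$ be a successor of $x$, and let $\sigma:=\frac12(\frac1\gamma-\ell-\beta)>0$. Then the following hold:
\begin{enumerate}
\item\label{l:descent_ineq} For all $i\in I$,
\begin{align*}
F_i(y)+\sigma\|y-x\|^2\leq F_i(x)+\max_{j\in I}\big((1-\theta)f_j(x)\big)-(1-\theta)f_i(x).
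\end{align*}
\item\label{l:descent_opt} There are $\lambda_i\geq0$ with $\sum_{i\in I}\lambda_i=1$ such that
\begin{align*}
\frac{x-y}{\gamma}\in\sum_{i\in I}\lambda_i\big(\partial f_i(y)+\nabla g_i(x)-u_i\big)+N_S(y).
\end{align*}
In particular, $x$ is stationary if $y=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:descent_ineq}: The smoothness of $g_i$ and the weak convexity of $h_i$ give
\begin{align*}
M_i(y,x)\geq(1-\theta)f_i(x)+F_i(y)-F_i(x)+\sigma\|y-x\|^2,
\end{align*}
while $M_i(y,x)\leq\max_jM_j(x,x)=\max_j((1-\theta)f_j(x))$.

\ref{l:descent_opt}: This follows from the Fermat rule and the subdifferential rules for sums and maxima, as in the proof of \cite[Theorem~4.2]{TDN}.
\end{proof}

For $\theta=1$, every objective decreases. For $\theta\neq1$, a decrease is guaranteed only for an objective whose index maximizes $(1-\theta)f_i(x)$. The next example shows that the other objectives can indeed increase.

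\begin{example}\label{ex:linear}
Let $\theta=0$, $\gamma=1$, $S=\R^2_+$, $m=2$, $g_i\equiv0$, and, for $s\in\{1,2\}$,
\begin{align*}
F_i(x)=(1+2s^2)x_i,\quad h_1(x)=\tfrac12(2sx_1+x_2)^2,\quad h_2(x)=\tfrac12(x_1+2sx_2)^2,\quad f_i=F_i+h_i .
\end{align*}
All these functions are convex, and no interior point of $S$ is stationary. The minimizers of $M_1(\cdot,x)$ and $M_2(\cdot,x)$ on $\R^2$ are $x+(-1,s)$ and $x+(s,-1)$, respectively.

Let $s=1$, $a=(2,1)$, and $b=(1,2)$. Then $M_1(b,a)=17>15.5=M_2(b,a)$. By \eqref{eq:test} and symmetry, the sequence started at $a$ is $a,b,a,b,\dots$

Let $s=2$, and put $x^{2k}=(k+4,k+2)$ and $x^{2k+1}=(k+3,k+4)$. A computation gives
\begin{align*}
(M_1-M_2)(x^{2k+1},x^{2k})=30k+58.5,\qquad (M_2-M_1)(x^{2k+2},x^{2k+1})=15k+12 .
\end{align*}
Hence this sequence is generated by Algorithm~\ref{algo}, and both objectives tend to $+\infty$ along it.
\end{example}

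A single decomposition can also defeat all small constant stepsizes and the usual diminishing ones.

\begin{example}\label{ex:steps}
Identify $\R^4$ with $\mathbb C^2$, and write $x=(z,w)$. Let $\theta=0$, $m=3$, $g_j\equiv0$, $S=\{(z,w)\mid |w|\leq1\}$, $l_j=12e^{2\pi\mathrm ij/3}$, and
\begin{align*}
F_j(x)=\tfrac12|z-w|^2+\langle l_j,z\rangle,\quad h_j(x)=-\langle l_j,(1+\mathrm i)w\rangle,\quad f_j=F_j+h_j .
\end{align*}
Take $x^0=(1+\mathrm i,1)$ and any stepsizes $\gamma_k\in(0,1]$ with $\gamma_{k+1}\geq\gamma_k/2$. The subproblem is
\begin{align*}
\min_{(z,w)\in S}\ \tfrac12|z-w|^2+\max_{j}\langle l_j,z-(1+\mathrm i)w^k\rangle+\frac{|z-z^k|^2+|w-w^k|^2}{2\gamma_k}.
\end{align*}
We claim that $z^{k+1}=(1+\mathrm i)w^k$ and $w^{k+1}=e^{\mathrm i\phi_k}w^k$, where $\phi_k:=\arctan\frac{\gamma_k}{1+\gamma_k}\leq\gamma_k$. We argue by induction. Since the nonsmooth terms are separable, it suffices to check optimality in $w$ and in $z$. The proposed $w^{k+1}$ is the projection of $(w^k+\gamma_kz^{k+1})/(1+\gamma_k)$ onto the unit disc, as required. Moreover, $z^1=z^0$ and $|z^{k+1}-z^k|\leq\sqrt2\gamma_{k-1}$ for $k\geq1$, so
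\begin{align*}
\big|z^{k+1}-w^{k+1}+(z^{k+1}-z^k)/\gamma_k\big|\leq1+3\sqrt2<6 .
\end{align*}
The triangle with vertices $l_1,l_2,l_3$ contains the disc of radius $6$ about $0$, and the claim follows.

At a stationary point, $z-w$ is a real multiple of $w$. Here $|w^k|=1$, $|z^k|=\sqrt2$, and the argument of $z^k/w^k$ lies in $[\frac\pi4-\arctan\frac12,\frac\pi4]$. Thus the sequence is bounded and has no stationary cluster point.
\end{example}

We now identify the subtracted functions for which centering is unnecessary.

\begin{theorem}\label{t:dichotomy}
Let $n\geq2$, $S=\R^n$, $\theta\in[0,1)$, and $\gamma>0$. Suppose that, for each $i\in I$, $g_i\equiv0$ and $h_i$ is convex. Then the following are equivalent:
\begin{enumerate}
\item\label{t:d1} The differences $h_i-h_j$, $i,j\in I$, are constant.
\item\label{t:d2} For all convex functions $f_1,\dots,f_m$, every cluster point of every bounded sequence generated by Algorithm~\ref{algo} is stationary.
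\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:d1}$\Rightarrow$\ref{t:d2}: Put $V_i:=f_i-h_1$ and $V:=\max_iV_i$. Each $V_i-F_i$ is constant, so Lemma~\ref{l:descent}\ref{l:descent_ineq} gives
\begin{align*}
V_i(x^{k+1})+\sigma\|x^{k+1}-x^k\|^2\leq\theta V_i(x^k)+(1-\theta)V(x^k)\leq V(x^k).
\end{align*}
Taking the maximum over $i$ and summing over $k$, we get $x^{k+1}-x^k\to0$. Subdifferentials of finite convex functions are locally bounded and have closed graphs. We may therefore pass to the limit along a subsequence in Lemma~\ref{l:descent}\ref{l:descent_opt}.

\ref{t:d2}$\Rightarrow$\ref{t:d1}: Suppose that $h_1-h_2$ is not constant. The set $X$ where all $h_i$ are differentiable has full measure, and their gradients are continuous on $X$ \cite[Theorem~25.5]{Rock}. As $h_1-h_2$ is locally Lipschitz, there is $b\in X$ with $\kappa:=\nabla h_1(b)-\nabla h_2(b)\neq0$. We let $a\in X$ tend to $b$ in such a way that $v:=a-b$ satisfies $v/\|v\|\to\kappa/\|\kappa\|$. Take a unit vector $w\perp v$ and set
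\begin{align*}
f_1(x)&:=\langle\nabla h_1(a)+v/\gamma,x-b\rangle+\frac{\langle v+Cw,x-b\rangle^2}{2\|v\|^2}+c,\\
f_2(x)&:=\langle\nabla h_2(b)-v/\gamma,x-a\rangle+\frac{\langle v-Cw,x-a\rangle^2}{2\|v\|^2},
\end{align*}
and $f_j(x):=C\langle w,x\rangle-C'$ for $j\geq3$. Then $b$ minimizes $M_1(\cdot,a)$ and $a$ minimizes $M_2(\cdot,b)$. The values of $f_1$ and $f_2$ at $a$ and $b$ do not depend on $C$, and
\begin{align*}
\Delta:=(f_1-f_2)(a)-(f_1-f_2)(b)=\langle\kappa,v\rangle+o(\|v\|).
\end{align*}
Choose $c$ so that $(f_1-f_2)(a)=\Delta/2$. Then both $(M_1-M_2)(b,a)$ and $(M_2-M_1)(a,b)$ are of the form
\begin{align*}
-\frac{1+\theta}2\Delta+\langle\kappa,v\rangle+o(\|v\|)=\frac{1-\theta}2\|\kappa\|\|v\|+o(\|v\|).
\end{align*}
Fix $a$ so that both are positive.

The vectors $\nabla F_1(b)$ and $\nabla F_2(a)$ do not depend on $C$, and the monotonicity of $\nabla h_1$ and $\nabla h_2$ gives $\langle\nabla F_1(b),v\rangle>0>\langle\nabla F_2(a),v\rangle$. Fix $t$ such that
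\begin{align*}
\langle\nabla F_1(b),w+tv\rangle>0\quad\text{and}\quad\langle\nabla F_2(a),w-tv\rangle>0 .
\end{align*}
Each of the remaining gradients $\nabla F_i(a)$, $\nabla F_i(b)$ is the sum of $Cw$ and a vector independent of $C$. For large $C$, the two inequalities thus hold for all objectives, so neither $a$ nor $b$ is stationary. Finally, for large $C'$, the models with $j\geq3$ are not maximal at $(b,a)$ or $(a,b)$. By \eqref{eq:test}, the algorithm generates $a,b,a,b,\dots$, which contradicts \ref{t:d2}.
\end{proof}

\section{Spurious dynamics}
\label{s:dynamics}

In this section, we determine which dynamics can take the place of the cycles above. By a \emph{system} $(K,T)$ we mean a nonempty compact set $K\subseteq\R^d$ together with a bijection $T\colon K\to K$ such that $T$ and $T^{-1}$ are Lipschitz. The system is \emph{smooth} if $K$ is a $C^\infty$ submanifold without boundary and $T$ is a $C^\infty$ diffeomorphism. An \emph{orbit} is a set $\{a,Ta,T^2a,\dots\}$. A closed subset of $K$ is \emph{transient} if it contains no orbit.

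\begin{definition}
Algorithm~\ref{algo}, applied to an instance of \eqref{eq:prob}, \emph{spuriously realizes} $(K,T)$ if there is a continuous injection $e\colon K\to S$ such that, for every $a\in K$, the point $e(a)$ is not stationary and $e(Ta)$ is a successor of $e(a)$.
\end{definition}

Let $A$ be transient. For $j\geq1$, we call $(a,Ta,\dots,T^ja)$ an \emph{$A$-chain} if $a,\dots,T^{j-1}a\in A$. A closed set $Z\subseteq K$ is \emph{$A$-free} if no $A$-chain both begins and ends in $Z$. Neighborhoods of subsets of $K$ are taken relative to $K$. The following lemma shows that, on a transient set, $T$ is a translation in suitable coordinates.

\begin{lemma}\label{l:transient}
Let $(K,T)$ be a system and let $A\subseteq K$ be transient. Then the following hold:
\begin{enumerate}
\item\label{l:t1} There is $\delta>0$ such that every closed set of diameter at most $\delta$ is $A$-free. If $Z$ is $A$-free, then $A$ and $Z$ have closed neighborhoods $A'$ and $Z'$ such that $A'$ is transient and $Z'$ is $A'$-free.
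\item\label{l:t2} If $Z$ is $A$-free, then there is a bounded linear operator $(\rho,w)\mapsto u$ from $\Lip(K)^2$ to $\Lip(K)$ such that
\begin{align*}
u\circ T-u=\rho\ \text{ on }A\qquad\text{and}\qquad u=w\ \text{ on }Z.
\end{align*}
\item\label{l:t3} There is a bi-Lipschitz embedding $\xi$ of $K$ into a Euclidean space such that
\begin{align*}
\forall a\in A,\quad \xi(Ta)=\xi(a)+(1,0,\dots,0).
\end{align*}
If the system is smooth, then $\xi$ can be chosen smooth.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:t1}: By compactness, $\bigcap_{l=0}^{r-1}T^{-l}A=\varnothing$ for some $r$, so every $A$-chain has $j<r$. The two ends of an $A$-chain are distinct, since otherwise $A$ would contain a periodic orbit. By compactness again, their distance exceeds some fixed $\delta>0$. Next, $Z$ is $A$-free exactly when the sets $Z\cap T^{-j}Z\cap\bigcap_{l=0}^{j-1}T^{-l}A$, $1\leq j<r$, are empty. These finitely many intersections, as well as $\bigcap_{l=0}^{r-1}T^{-l}A$, remain empty when $A$ and $Z$ are replaced by sufficiently small closed neighborhoods.

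\ref{l:t2}: Take $A'$ and $Z'$ from \ref{l:t1}. Choose $\chi,\eta\in\Lip(K)$ that equal $1$ on $A$ and $Z$, respectively, and vanish outside $A'$ and $Z'$, respectively. Put
\begin{align*}
c_0:=1,\qquad c_j:=\prod_{l=0}^{j-1}\chi\circ T^l,\qquad c_{-j}:=\prod_{l=1}^{j}\chi\circ T^{-l}\quad(j\geq1).
\end{align*}
Since $A'$ is transient, only finitely many $c_j$ are nonzero. For $a\in A$, we have $c_j(a)=c_{j-1}(Ta)$ for all $j\in\mathbb Z$. Define
\begin{align*}
u_0:=-\sum_{j\geq1}c_j\cdot(\rho\circ T^{j-1}),\qquad v:=\eta\,(w-u_0),\qquad u_1:=\sum_{j\in\mathbb Z}c_j\cdot(v\circ T^j).
\end{align*}
Shifting the summation index shows that $u_0\circ T-u_0=\rho$ and $u_1\circ T=u_1$ on $A$. If $a\in Z$, $j\neq0$, and $c_j(a)\neq0$, then $a$ and $T^ja$ are the ends of an $A'$-chain, so $T^ja\notin Z'$ and $v(T^ja)=0$. Hence $u_1=w-u_0$ on $Z$. The function $u:=u_0+u_1$ has the required properties and depends linearly and boundedly on $(\rho,w)$.

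\ref{l:t3}: By \ref{l:t2} with $Z=\varnothing$, there is $N\in\Lip(K)$ with $N\circ T=N+1$ on $A$. Call $u\in\Lip(K)$ \emph{invariant} if $u\circ T=u$ on $A$. Cover $K$ by finitely many open sets with $A$-free closures, and let $\delta'$ be a Lebesgue number of this cover. By \ref{l:t2} with $\rho=0$, each coordinate function of $\R^d$, restricted to one of these closures, extends to an invariant function. Collecting the extensions, we get a map $J$ with invariant components such that $\|J(a)-J(b)\|\geq\|a-b\|$ whenever $\|a-b\|<\delta'$.

Now let $\|a-b\|\geq\delta'$. If $a$ and $b$ are the ends of an $A$-chain, then $N(a)\neq N(b)$. Otherwise $\{a,b\}$ is $A$-free, and \ref{l:t2} gives an invariant function that separates $a$ from $b$. By compactness, we may append finitely many invariant functions to $J$ so that $\xi:=(N,J)$ separates all such pairs, with $\|\xi(a)-\xi(b)\|$ bounded away from zero. Thus $\xi$ is bi-Lipschitz. For a smooth system, all the auxiliary functions can be chosen smooth.
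\end{proof}

We now construct realizations in which the objectives, the stepsize, and the location are given in advance.

\begin{theorem}[Realization with prescribed objectives]
\label{t:realization}
Let $(K,T)$ be a system such that $K$ is the union of $m$ transient sets. Then there is $n_0$ with the following property. Let $n\geq n_0$, let $F_1,\dots,F_m$ be $C^{1,1}$ functions on $\R^n$ whose gradients are linearly independent at some $\bar x\in\inte S$, let $U$ be a neighborhood of $\bar x$, and let $\theta\neq1$ and $\gamma>0$. Then the following hold:
\begin{enumerate}
\item\label{t:r1} There are convex $C^{1,1}$ functions $f_i,h_i$ with $f_i-h_i=F_i$, $i\in I$, such that Algorithm~\ref{algo}, with $g_i\equiv0$, spuriously realizes $(K,T)$ through a bi-Lipschitz embedding $e\colon K\to U$.
\item\label{t:r2} If $(K,T)$ is smooth, then one can also arrange that $e$ is a smooth embedding and that, for every $x^0$ in a neighborhood of $E:=e(K)$,
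\begin{align*}
\forall k\in\N,\quad \dist(x^k,E)\leq2^{-k}\dist(x^0,E).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:r1}: Write $K=\bigcup_{i\in I}A_i$ with $A_i$ transient. By Lemma~\ref{l:transient}, each $A_i$ has a transient neighborhood $B_i$, and there is $\delta>0$ such that closed sets of diameter at most $\delta$ are $B_i$-free for all $i$. Let $\xi_i$ be the embedding given by Lemma~\ref{l:transient}\ref{l:t3} for $B_i$, and let $N_i$ be its first component. Choose $\pi_i\in\Lip(K)$ with $\pi_i=1$ on $A_i$ and $\pi_i=0$ outside $B_i$. We shall make the minimizer of the $i$th model follow $T$ on $B_i$, and then use $\pi_i$ to select the largest model.

\smallskip
\emph{Step 1: The embedding.} Let $(\eta_s)$ be a finite Lipschitz partition of unity on $K$ whose supports have diameter at most $\delta/3$. List all products $\eta_s\varphi$, where $\varphi$ is some $\pi_i$ or a component of some $\xi_i$, and let $n_0$ be the length of this list plus $m$. For $n\geq n_0$, append zero functions to the list to obtain a map $\psi=(\psi_1,\dots,\psi_n)\colon K\to\R^n$. Since $\varphi=\sum_s\eta_s\varphi$, there are matrices $P_i$ and vectors $p_i$ such that
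\begin{align*}
P_i\psi=\xi_i\quad\text{and}\quad\langle p_i,\psi\rangle=\pi_i,\quad i\in I.
\end{align*}
Let $\nu_i$ be the first row of $P_i$. The last $m$ components of $\psi$ vanish, so the last $m$ entries of $\nu_i$ are arbitrary. We choose them so that $\nu_1,\dots,\nu_m$ are linearly independent. As the $\xi_i$ are bi-Lipschitz, so is $\psi$, and there is $\mu>0$ such that
\begin{align}\label{eq:mu}
\forall i\in I,\ \forall a,b\in K,\quad\|\xi_i(b)-\xi_i(a)\|^2\geq4\mu\|\psi(b)-\psi(a)\|^2 .
\end{align}
Choose an invertible matrix $\Lambda$ with $\Lambda^\top\nabla F_i(\bar x)=-\nu_i$ for all $i\in I$. For a small $\varepsilon>0$ to be fixed below, put
\begin{align*}
e(a):=\bar x+\varepsilon\Lambda\psi(a).
\end{align*}

\emph{Step 2: Convex interpolation.} The components of
\begin{align*}
\rho_i(a):=-\Lambda^\top\big(\nabla F_i(e(Ta))-\nabla F_i(\bar x)\big)
\end{align*}
have norm $O(\varepsilon)$ in $\Lip(K)$. Let $Z_l$ be the closed $\delta/3$-neighborhood of $\supp\psi_l$, which is empty if $\psi_l\equiv0$. It is $B_i$-free for all $i$. Applying Lemma~\ref{l:transient}\ref{l:t2} to each component, we find $q_i\colon K\to\R^n$, of Lipschitz norm $O(\varepsilon)$, such that $q_i\circ T-q_i=\rho_i$ on $B_i$ and the $l$th component of $q_i$ vanishes on $Z_l$.

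If $\|a-b\|\leq\delta/3$, then, for each $l$, either $a\in Z_l$ or $\psi_l(a)=\psi_l(b)=0$. Hence $\langle q_i(a),\psi(b)-\psi(a)\rangle=0$. If $\|a-b\|>\delta/3$, then this inner product is $O(\varepsilon)$, while $\|\psi(b)-\psi(a)\|$ is bounded away from zero. For small $\varepsilon$, we therefore have
\begin{align}\label{eq:q}
\forall a,b\in K,\quad|\langle q_i(a),\psi(b)-\psi(a)\rangle|\leq\mu\|\psi(b)-\psi(a)\|^2 .
\end{align}
Set $\varphi_i(a):=\frac12\|\xi_i(a)\|^2$ and $V_i(a):=P_i^\top\xi_i(a)+q_i(a)$. By \eqref{eq:mu} and \eqref{eq:q},
\begin{align*}
\varphi_i(b)-\varphi_i(a)-\langle V_i(a),\psi(b)-\psi(a)\rangle
&=\tfrac12\|\xi_i(b)-\xi_i(a)\|^2-\langle q_i(a),\psi(b)-\psi(a)\rangle\\
&\geq\mu\|\psi(b)-\psi(a)\|^2 .
\end{align*}
Since $V_i\circ\psi^{-1}$ is Lipschitz, Remark~\ref{r:extension} gives a $\mu$-strongly convex $C^{1,1}$ function $\Omega_i$ with $\nabla\Omega_i\circ\psi=V_i$. For $a\in B_i$,
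\begin{align}\label{eq:Omega}
\nabla\Omega_i(\psi(Ta))-\nabla\Omega_i(\psi(a))=\nu_i+\rho_i(a)=-\Lambda^\top\nabla F_i(e(Ta)).
\end{align}

\emph{Step 3: The decomposition.} Let $L_F$ be a common Lipschitz constant of the $\nabla F_i$. Fix $\varepsilon$ so small that \eqref{eq:q} holds, $e(K)\subseteq U\cap\inte S$, the gradients of the $F_i$ are linearly independent on $e(K)$, and
\begin{align*}
\frac{\mu}{\varepsilon\|\Lambda\|^2}\geq\frac1\gamma+L_F+2 .
\end{align*}
In particular, no point of $e(K)$ is stationary. With $z(x):=\varepsilon^{-1}\Lambda^{-1}(x-\bar x)$ and a constant $C>0$, define
\begin{align*}
\omega_i(x):=\varepsilon\,\Omega_i(z(x))+\frac{C}{1-\theta}\langle p_i,z(x)\rangle,\qquad h_i:=\omega_i-\frac1{2\gamma}\|\cdot\|^2,\qquad f_i:=F_i+h_i .
\end{align*}
Both $f_i$ and $h_i$ are $2$-strongly convex and of class $C^{1,1}$, and
\begin{align}\label{eq:model}
M_i(y,x)=F_i(y)+D_{\omega_i}(y,x)+(1-\theta)h_i(x)-\theta F_i(x).
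\end{align}
In the variable $x$, equation \eqref{eq:Omega} reads
\begin{align}\label{eq:step}
\forall a\in B_i,\quad\nabla(F_i+\omega_i)(e(Ta))=\nabla\omega_i(e(a)).
\end{align}
Thus $e(Ta)$ minimizes the convex function $M_i(\cdot,e(a))$ whenever $a\in B_i$.

The Bregman distance in \eqref{eq:model} does not depend on $C$. Hence
\begin{align*}
M_i(e(Ta),e(a))=C\pi_i(a)+b_i(a),
\end{align*}
where the continuous functions $b_i$ do not depend on $C$. Take $C:=1+2\max_{i,a}|b_i(a)|$. For each $a\in K$, there is $j$ with $\pi_j(a)=1$, and so
\begin{align}\label{eq:gap}
a\notin B_i\quad\Longrightarrow\quad M_i(e(Ta),e(a))\leq\max_{j\in I}M_j(e(Ta),e(a))-1 .
\end{align}
An index attaining the maximum therefore satisfies $a\in B_i$. By \eqref{eq:test}, $e(Ta)$ is the successor of $e(a)$.

\smallskip
\ref{t:r2}: Choose $\xi_i$, $\pi_i$, and $\eta_s$ smooth. Then $e$ is smooth and bi-Lipschitz, hence a smooth embedding. Put $d_E:=\dist(\cdot,E)$. On a thin tubular neighborhood $O$ of $E$, the function $d_E^2$ is smooth, and $\nabla^2d_E$ is bounded from below on $O\setminus E$. Indeed, its eigenvalues are $0$, $1/d_E$, and $-\kappa/(1-\kappa d_E)$, where $\kappa$ runs through the relevant principal curvatures of $E$.

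Let $L$ be a common Lipschitz constant of the $\nabla\omega_i$. Choose smooth functions $w_i\geq0$ with compact support in $O$ and $w_i\circ e=\exp(c\,3^{N_i})$, where $c$ is so large that $w_i\geq\max\{L,36\}$ on $E$. Then
\begin{align}\label{eq:weights}
\forall a\in B_i,\quad w_i(e(Ta))=w_i(e(a))^3 .
\end{align}
For $\tau>0$, let $H(t):=t^2/2$ if $t\leq\tau$ and $H(t):=\tau t-\tau^2/2$ otherwise, and put $\zeta_i:=w_i\,H(d_E)$. This function is of class $C^{1,1}$ and, almost everywhere on $O$,
\begin{align*}
\nabla^2\zeta_i=w_i\big(H''\,\nabla d_E\nabla d_E^\top+H'\,\nabla^2d_E\big)+H'\big(\nabla w_i\nabla d_E^\top+\nabla d_E\nabla w_i^\top\big)+H\,\nabla^2w_i .
\end{align*}
Since $H''\geq0$, $0\leq H'\leq\tau$, and $0\leq H\leq\tau d_E$, we can fix $\tau$ so that every $\zeta_i$ is $1$-weakly convex. We add $\zeta_i$ to both $f_i$ and $h_i$. These functions remain convex, and their values and gradients on $E$ do not change. Thus \ref{t:r1} and \eqref{eq:gap} remain valid, and \eqref{eq:model} holds with $\omega_i+\zeta_i$ in place of $\omega_i$.

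Let $x$ be a point with $r:=d_E(x)$ small, let $e(a)$ be its nearest point in $E$, let $y$ be its successor, and put $\bar y:=e(Ta)$. The successor depends continuously on $x$, because the subproblems are jointly continuous and uniformly strongly convex. Hence $\|y-\bar y\|\to0$ uniformly as $r\to0$. By \eqref{eq:gap} and uniform continuity, for small $r$ every index $i$ attaining $\max_jM_j(y,x)$ satisfies $a\in B_i$. At least one of these indices also satisfies $M_i(y,x)\leq M_i(\bar y,x)$. Otherwise, by convexity, a short move from $y$ toward $\bar y$ would lower the maximum. Fix such an index and put
\begin{align*}
\bar w:=w_i(e(a)),\qquad v:=\nabla\omega_i(x)-\nabla\omega_i(e(a))+\nabla\zeta_i(x).
\end{align*}
By \eqref{eq:step} and the $2$-strong convexity of $F_i+\omega_i$,
\begin{align*}
0\geq M_i(y,x)-M_i(\bar y,x)\geq\|y-\bar y\|^2-\langle v,y-\bar y\rangle+\zeta_i(y)\geq\zeta_i(y)-\tfrac14\|v\|^2 .
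\end{align*}
Near $E$, we have $\zeta_i=\frac12w_id_E^2$. For small $r$, this gives $\|v\|\leq(L+2\bar w)r\leq3\bar wr$ and, by \eqref{eq:weights}, $\zeta_i(y)\geq\frac14\bar w^3d_E(y)^2$. Therefore,
\begin{align*}
d_E(y)^2\leq\frac{9}{\bar w}\,r^2\leq\frac{r^2}4 .
\end{align*}
The conclusion follows by induction on $k$.
\end{proof}

\begin{remark}
Suppose that $T$ exchanges two points. Then we can take $A_i=B_i$ to be the two singletons, $\xi_i=N_i$ to be the function equal to $0$ on $A_i$ and $1$ elsewhere, $\pi_1=N_2$, $\pi_2=N_1$, and $\psi=(N_1,N_2,0,\dots,0)$. The vectors $\nu_1,\nu_2$ are already independent, so $n_0=2$. Thus any two $C^{1,1}$ objectives admit a DC decomposition with an attracting nonstationary cycle near any interior point at which their gradients are independent.
\end{remark}

The covering condition in Theorem~\ref{t:realization} is also necessary. This leads to the following characterization.

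\begin{theorem}[Characterization of spurious dynamics]
\label{t:main}
Let $(K,T)$ be a system, let $m\geq2$, and let $\theta\neq1$. Then the following are equivalent:
\begin{enumerate}
\item\label{t:m1} Algorithm~\ref{algo} spuriously realizes $(K,T)$ for some instance of \eqref{eq:prob} with $m$ objectives.
\item\label{t:m2} $K$ is the union of $m$ transient sets.
\item\label{t:m3} Some continuous map $G\colon K\to\R^{m-1}$ is nonconstant on every orbit.
\end{enumerate}
If $\theta=1$ or $m=1$, then no system is spuriously realized.
\end{theorem}
\begin{proof}
\ref{t:m1}$\Rightarrow$\ref{t:m2}: Let $e$ be a realization. By Lemma~\ref{l:descent}\ref{l:descent_opt} and compactness, $\|e(Ta)-e(a)\|\geq c$ on $K$ for some $c>0$. Let $A_i$ be the set of $a\in K$ for which $i$ maximizes $j\mapsto(1-\theta)f_j(e(a))$. These closed sets cover $K$. By Lemma~\ref{l:descent}\ref{l:descent_ineq},
\begin{align*}
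\forall a\in A_i,\quad F_i(e(Ta))\leq F_i(e(a))-\sigma c^2 .
\end{align*}
Since $F_i$ is bounded on $e(K)$, the set $A_i$ contains no orbit. If $\theta=1$ or $m=1$, the same argument shows that $A_1=K$ is transient, which is impossible. This proves the last assertion as well.

\ref{t:m2}$\Rightarrow$\ref{t:m1}: Apply Theorem~\ref{t:realization} with $S=\R^n$ and $F_i(x)=x_i$.

\ref{t:m2}$\Rightarrow$\ref{t:m3}: Let $A_1,\dots,A_m$ be transient sets covering $K$. By repeating one of them if necessary, we may assume that they are nonempty. Put $\varphi_i:=\dist(\cdot,A_i)$ and $G:=(\varphi_i-\varphi_m)_{i<m}$. Suppose that $G$ is constant on an orbit. Since $\min_i\varphi_i\equiv0$, every $\varphi_i$ is then constant on this orbit, and one of them vanishes on it. The orbit thus lies in some $A_i$, a contradiction.

\ref{t:m3}$\Rightarrow$\ref{t:m2}: Put $G_m:=-(G_1+\dots+G_{m-1})$ and $\Delta_i:=G_i\circ T-G_i$. The closed sets $A_i:=\{a\in K\mid\Delta_i(a)=\max_j\Delta_j(a)\}$ cover $K$. Since $\sum_j\Delta_j=0$, we have $|\Delta_j|\leq m\Delta_i$ on $A_i$ for all $j$. Suppose that the orbit of $a$ lies in $A_i$. Then $G_i(T^ka)$ is nondecreasing and bounded, so $\Delta_j(T^ka)\to0$ for all $j$. It follows that $G$ is constant on the orbit of any cluster point of $(T^ka)_{k\in\N}$, a contradiction.
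\end{proof}

Condition \ref{t:m3} allows us to compute how many objectives a given system needs. The proof below uses the counting argument of Sauer, Yorke, and Casdagli \cite{SYC} and a standard equivariant map, as in \cite{AFL}.

\begin{corollary}\label{c:number}
Let $(K,T)$ be a system and let $\theta\neq1$. Then the following hold:
\begin{enumerate}
\item\label{c:1} With two objectives, Algorithm~\ref{algo} spuriously realizes a system whose second iterate consists of two copies of $(K,T)$.
\item\label{c:2} If $T$ has no fixed point and at most countably many periodic points, then $(K,T)$ itself is spuriously realized with two objectives.
\item\label{c:3} If $K=\mathbb S^s$, $T$ has no fixed point, and $T^p=\Id$ for a prime $p$, then the least number of objectives with which $(K,T)$ is spuriously realized is
\begin{align*}
1+\Big\lceil\frac{s+1}{p-1}\Big\rceil .
\end{align*}
In particular, it is $s+2$ for the antipodal map.
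\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1}: On $K\times\{0,1\}$, consider the map $(a,0)\mapsto(a,1)$, $(a,1)\mapsto(Ta,0)$. The last coordinate is nonconstant on every orbit, so Theorem~\ref{t:main} applies.

\ref{c:2}: We prove a more general claim. Suppose that $T$ has no fixed point, that $K$ can be covered by $O(\varepsilon^{-s})$ balls of radius $\varepsilon$, that all but countably many orbits have at least $p\geq2$ points, and that $q:=(m-1)(p-1)>s$. We claim that condition \ref{t:m3} of Theorem~\ref{t:main} holds.

Let $\mathcal P$ be the finite-dimensional space of polynomial maps of degree less than $p$ from the ambient space of $K$ to $\R^{m-1}$. For $j\geq1$, let $K_j$ be the compact set of those $a$ for which $a,\dots,T^{p-1}a$ are pairwise at distance at least $1/j$. For $a\in K_j$, the linear map
\begin{align*}
L_a\colon\mathcal P\to\R^q,\qquad L_aG:=\big(G(T^la)-G(a)\big)_{l=1}^{p-1},
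\end{align*}
is onto by polynomial interpolation. It is Lipschitz in $a$, and its $q$th singular value is bounded away from zero on $K_j$. Take an $\varepsilon$-net of $K_j$ with $O(\varepsilon^{-s})$ points. If $\|G\|\leq1$ and $L_aG=0$ for some $a\in K_j$, then $\|L_bG\|=O(\varepsilon)$ for some $b$ in the net. The set of such $G$ thus has measure $O(\varepsilon^{q-s})$ for every $\varepsilon$, so it is null. Each of the countably many short orbits excludes only a proper subspace of $\mathcal P$. Hence almost every $G\in\mathcal P$ is nonconstant on all orbits, which proves the claim. Assertion \ref{c:2} is the case $m=2$, $s=d$, and $p=d+2$.

\ref{c:3}: Every orbit has exactly $p$ points, so the claim shows that $m$ objectives suffice if $q=(m-1)(p-1)\geq s+1$. Conversely, let $G\colon\mathbb S^s\to\R^{m-1}$ be continuous and nonconstant on every orbit, and let $\bar G(a)$ be its mean over the orbit of $a$. The vector $(G(T^la)-\bar G(a))_{l=0}^{p-1}$ is nonzero and belongs to the $q$-dimensional space of $p$-tuples in $\R^{m-1}$ with zero sum. Since $p$ is prime, cyclic shifts act freely on the unit sphere of this space. Normalizing the vector gives an equivariant map $\mathbb S^s\to\mathbb S^{q-1}$, and Lemma~\ref{l:Dold} yields $q\geq s+1$.
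\end{proof}

\section{Conclusion}
\label{s:conclusion}

We have shown that the centering in the algorithm of \cite{TDN} is essential. Within the family considered here, $\theta=1$ is the only value that excludes spurious dynamics. For every other value, the systems that occur with $m$ objectives are exactly those admitting a continuous map into $\R^{m-1}$ that is nonconstant on each orbit, and they can be produced by the DC decomposition alone. For DC objectives in dimension at least two and $0\leq\theta<1$, stationarity of cluster points for all convex parts is equivalent to the subtracted functions differing by constants.

The dimension $n_0$ in Theorem~\ref{t:realization} depends on the system, and we have not determined its least value. It would also be interesting to characterize the noninvertible maps that occur, and the dynamics on invariant sets that contain stationary points.

\end{document}
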